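\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,mathrsfs,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf Distributed Localization in Wireless Sensor Networks Under Unbounded and Permanent Denial-of-Service Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a static sensor network that must compute its locations from exact barycentric data under denial-of-service (DoS) attacks. The attacker may jam each direction of each channel separately, for arbitrarily long periods or forever, and the sensors need not lie in any convex hull. We propose a bracket-and-token algorithm, BT-DILOC, whose memory depends only on the local neighborhood and which has no gain to tune. It localizes every sensor that is determined by the channels that work infinitely often in both directions. If the other channels are jammed in both directions, no algorithm using only the local linear data and local labels can guarantee more. We also give a rate. Suppose that the network is localizable and has bounded degree, that the channels served in each time window have spectral margin $\lambda$, and that every channel is served once in every $O(1/\lambda)$ windows. Then relative error $\epsilon$ is reached in $O(\lambda^{-1}\log(1/\epsilon))$ windows, whatever their lengths. In the worst case over such networks and attacks, no distributed algorithm has a better order.
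\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{T}{he} data gathered by a wireless sensor network are of little use until the sensors know where they are. One can always collect all measurements at one node, or flood them to every node, but the storage and traffic then grow with the network. Large networks call for algorithms in which each node handles only the data of its own neighborhood.

Khan \emph{et al.} \cite{Khan} introduced such a method, the distributed iterative localization (DILOC) algorithm. Each sensor repeatedly averages the estimates of three neighbors, with its barycentric coordinates as weights. The sensor must lie in the triangle of these neighbors, so that the weights are nonnegative. Huang and Tian \cite{Huang} extended the method to delays and packet losses with bounded update intervals. The convex hull requirement was removed for reliable communication by Diao \emph{et al.} \cite{Diao}, and a finite-time method was given by Wu \emph{et al.} \cite{Wu}.

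Wireless channels are easy to jam. Starting from the DoS model of De Persis and Tesi \cite{DePersis}, Shi \emph{et al.} \cite{Shi} proposed AS-DILOC, in which a sensor skips its update whenever a packet is missing. Their main theorem gives exact localization under the convex hull assumptions. Its proof needs attack-free instants that recur with bounded gaps. For nonnegative weights, the classical theory of asynchronous iterations \cite{Chazan,Bertsekas} goes further: if the last received values are reused, it suffices that each required link works infinitely often. That theory rests on a spectral condition on the absolute values of the weights, which can fail outside the convex hull.

Other results allow signed weights. Le-Phan \emph{et al.} \cite{LePhan} treat angle-based localization of moving formations. They assume that both directions of a link are attacked together, and they bound the duration of the attacks that destroy localizability. Zhao \emph{et al.} \cite{Zhao} solve general local linear constraints under bounded delays, with a sufficiently small step size. The solver of Mou \emph{et al.} \cite{Mou} tolerates changing graphs, but every node stores the whole unknown vector. Finally, a synchronizer \cite{Awerbuch} with retransmissions can run any synchronous solver through long outages. It moves at the pace of the slowest channel, however, and stops forever if one channel is destroyed.

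We know of no earlier method with neighborhood-size memory that handles signed weights, unbounded outages and permanent losses together. The difficulty is that a node cannot tell a long outage from a permanent one. It can neither wait for the channel nor give it up, and reusing a stale value may bias the result. For static networks with exact data, this paper proves the following.
\begin{enumerate}
\item Under every attack, BT-DILOC localizes each sensor that is determined by the channels working infinitely often in both directions (Theorem \ref{th:main}). This covers the deployments and attacks of \cite[Theorem 2]{Shi}. Under the deployment assumptions of that theorem, two of the six channels in every triangulation clique may even be destroyed (Corollary \ref{co:diloc}).
\item This condition is necessary for algorithms that use only the local linear data and local labels, when the lost channels are jammed in both directions (Theorem \ref{th:nec}).
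\item The convergence rate is explicit and does not depend on the lengths of the time windows, in which different sets of channels may work. On bounded-degree networks with margin $\lambda$ per window, it has the optimal order if every channel is served once in every $O(1/\lambda)$ windows (Theorems \ref{th:main} and \ref{th:low}). The last condition can be dropped if the windows and $\lambda$ are known (Corollary \ref{co:restart}).
\end{enumerate}

Several ingredients are classical. Tokens are passed by the alternating bit protocol \cite{Bartlett}. Projecting local copies of the variables and averaging them is the idea of component-averaged projections \cite{Gordon}, and the convergence of projections applied in arbitrary order goes back to \cite{Amemiya,Elsner}. A rate per window that is independent of the window length is known for scalar averaging \cite{Nedic}, where the proof sorts the values. The new ingredient is a \emph{bracket} attached to each end of each channel, which gives such a rate for arbitrary linear relations. Our lower bound adapts an idea of Kovalev \emph{et al.} \cite{Kovalev}, namely that a changing graph can prevent acceleration.

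Section II fixes the notation. Section III describes the attacks and the algorithm. Section IV proves convergence and the two converse results, and Section V concludes.

\section{Preliminaries}

\subsection{Notations}

The norm $\|\cdot\|$ and the distance $\dist$ are Euclidean. Inequalities, maxima and minima of vectors are taken entrywise, and $v_+=\max\{v,0\}$. For vectors $l\le u$, the box $[l,u]=\{y:l\le y\le u\}$ has diameter $\|u-l\|$, and
\[
\dist(y,[l,u])^2=\|(y-u)_+\|^2+\|(l-y)_+\|^2 .
\]
We will use the identity
\begin{equation}\label{eq:id}
2\langle a'-a,a'-q\rangle=\|a'-q\|^2-\|a-q\|^2+\|a'-a\|^2 .
\end{equation}

\subsection{Graph theory}

The network is an undirected graph with node set $\Theta=\{1,\ldots,n\}$ and edge set $\mathscr E$. An edge $e=\{i,j\}$ is called a \emph{channel}. It consists of the two arcs $(i,j)$ and $(j,i)$. One end of each channel is designated as its first end, and the other as its second end.

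The lower bound uses one known fact. For each square $K\ge4$, the Margulis--Gabber--Galil multigraph on $K$ vertices is $8$-regular, and its second adjacency eigenvalue is at most $5\sqrt2$ \cite[Theorem 8.2]{Hoory}. Deleting loops and merging parallel edges gives a simple graph $\mathscr G_K$ of degree at most $8$, with Laplacian gap at least $(8-5\sqrt2)/8>1/9$. Hence every real function $f$ on its vertices satisfies
\begin{equation}\label{eq:exp}
(f(u)-f(v))^2\le18\sum\nolimits_{\{a,b\}\in\mathscr G_K}(f(a)-f(b))^2
\end{equation}
for all vertices $u,v$.

\subsection{Barycentric coordinate representation}

Node $i$ is located at $p_i\in\mathbb R^d$. If $\mathscr N_i$ is a set of $d+1$ affinely independent nodes, there are unique numbers $a_{ir}$ with
\begin{equation}\label{eq:bary}
p_i=\sum\nolimits_{r\in\mathscr N_i}a_{ir}p_r,\qquad\sum\nolimits_{r\in\mathscr N_i}a_{ir}=1 .
\end{equation}
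They can be computed from the distances within $\mathscr K_i=\{i\}\cup\mathscr N_i$; see \cite{Khan,Diao}. They are all nonnegative exactly when $p_i$ lies in the convex hull of the nodes of $\mathscr N_i$. We allow any signs.

\section{Problem formulation}

\subsection{DILOC algorithm and local data}

Anchors know their locations, and sensors do not. Stacking (\ref{eq:bary}) over the sensors gives $p_s=Fp_a+Hp_s$, where $p_a$ and $p_s$ collect the locations of the anchors and of the sensors. The DILOC iteration with gain $\gamma$ is
\begin{equation}\label{eq:diloc}
\tilde p_s(t+1)=\tilde p_s(t)+\gamma\big(Fp_a-(I-H)\tilde p_s(t)\big).
\end{equation}
The deployment assumptions of \cite{Khan,Shi}, with $d=2$, are as follows.
\begin{enumerate}
\item[\textbf{A1}] All sensors are inside the triangle of three anchors.
\item[\textbf{A2}] Each sensor $i$ is inside the triangle of a set $\mathscr N_i$ of three neighbors.
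\item[\textbf{A3}] Any two nodes of $\mathscr K_i$ are joined by a channel.
\end{enumerate}
They imply that $I-H$ is nonsingular \cite{Khan}.

We use a more general description, which allows signed and redundant relations. Node $i$ keeps one \emph{slot} $x_{i,r}\in\mathbb R^d$ for each node $r$ in a set $\mathscr C_i\ni i$. Its state is $x_i=(x_{i,r})_{r\in\mathscr C_i}$, and its location estimate is $\tilde p_i=x_{i,i}$. The true value of the state is $x_i^*=(p_r)_{r\in\mathscr C_i}$.

The \emph{local data} of node $i$ form an affine set $\mathscr X_i$. It is defined by any number of barycentric relations among the slots and, for an anchor, by the slot values that it knows. The data are exact, meaning that $x_i^*\in\mathscr X_i$.

On a channel $e=\{i,j\}$, the two ends have matched their slots for a nonempty set $\mathscr C_e\subseteq\mathscr C_i\cap\mathscr C_j$. We write $x_{i|e}=(x_{i,r})_{r\in\mathscr C_e}$. Let $\Delta\ge1$ bound the number of channels on which any one slot is matched. The maximum degree is such a bound, and
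\begin{equation}\label{eq:Delta}
\sum\nolimits_{e\ni i}\|v_{i|e}\|^2\le\Delta\|v_i\|^2\quad\text{for all }v_i .
\end{equation}

Two layouts describe the DILOC setting. In both, $\mathscr X_i$ is given by (\ref{eq:bary}) for a sensor and by $x_{i,i}=p_i$ for an anchor.
\begin{itemize}
\item In the \emph{basic layout}, $\mathscr C_i=\mathscr K_i$ for a sensor and $\mathscr C_i=\{i\}$ for an anchor. The channels are $e=\{i,r\}$ with $r\in\mathscr N_i$, and $\mathscr C_e=\mathscr C_i\cap\mathscr C_r$.
\item In the \emph{clique layout}, which needs \textbf{A3}, the channels are all pairs within the sets $\mathscr K_i$. The set $\mathscr C_j$ consists of $j$ and all members of the sets $\mathscr K_i$ containing $j$. The set $\mathscr C_e$ is the union of the sets $\mathscr K_i$ containing $e$.
\end{itemize}

Put $x=(x_i)_{i\in\Theta}$ and $\mathscr X=\prod_i\mathscr X_i$. For $\mathscr S\subseteq\mathscr E$, define
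\begin{align*}
R_{\mathscr S}(x)&=\sum\nolimits_{e=\{i,j\}\in\mathscr S}\|x_{i|e}-x_{j|e}\|^2,\\
\mathscr Z(\mathscr S)&=\{x\in\mathscr X:R_{\mathscr S}(x)=0\}.
\end{align*}
The set $\mathscr Z(\mathscr S)$ is affine and contains $x^*$.

\begin{definition}
A set $\mathscr S$ \emph{determines} sensor $i$ if $q_{i,i}=p_i$ for all $q\in\mathscr Z(\mathscr S)$. A set $\mathscr S\subseteq\mathscr F\subseteq\mathscr E$ has \emph{margin} $\lambda\ge0$ relative to $\mathscr F$ if
\[
R_{\mathscr S}(x)\ge\lambda\dist(x,\mathscr Z(\mathscr F))^2\quad\text{for all }x\in\mathscr X .
\]
\end{definition}

Every $\mathscr F$ has a positive margin relative to itself. One may take the least nonzero eigenvalue of the quadratic form $R_{\mathscr F}$ on the linear space $\mathscr X-x^*$, or any positive number if this form vanishes.

\subsection{DoS attacks model}

At each instant $t=0,1,\ldots$, the attacker jams an arbitrary set of arcs. A packet sent on a jammed arc is lost, and the sender is not told. Other packets arrive within the instant. The attacker may know the algorithm and all states. No bound is placed on the frequency or duration of the attacks.

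\begin{definition}
A channel \emph{survives} if each of its arcs is unjammed at infinitely many instants. The set of surviving channels is $\mathscr E_\infty$. A channel is \emph{served} in a window $[s,t)$ if the window can be split into two intervals, in each of which each of its arcs is unjammed at least once.
\end{definition}

The two arcs never need to work at the same instant. In the model of \cite{Shi}, every attack period ends with an attack-free instant. Any two consecutive periods then serve all channels, and $\mathscr E_\infty=\mathscr E$.

\subsection{Failures of the AS-DILOC algorithm}

In AS-DILOC, a sensor applies its row of (\ref{eq:diloc}) if all three packets arrive, and otherwise keeps its estimate.

\begin{example}\label{ex:1}
Take the network of \cite[Example 1]{Shi}. Its anchors are $1,2,3$, and $\mathscr N_4=\{2,5,7\}$, $\mathscr N_5=\{3,6,7\}$, $\mathscr N_6=\{1,4,7\}$, $\mathscr N_7=\{4,5,6\}$.
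\begin{enumerate}
\item[(\textbf I)] For each sensor $i$, jam the three arcs from $\mathscr N_i$ to $i$ in rotation, one at each instant. Then AS-DILOC never updates.
\item[(\textbf{II})] Jam the channel $\{2,4\}$ forever. Then $p_2$ never enters the computation, even if the last received values are reused.
\end{enumerate}
Signed weights cause a third failure.
\begin{enumerate}
\item[(\textbf{III})] Place anchors $1,2,3$ at $(0,0),(1,0),(0,1)$ and sensors $4,5$ at $(1,2),(2,1)$. Then $p_4=2p_1-3p_2+2p_5$ and $p_5=2p_1-3p_3+2p_4$. The eigenvalues of $I-H$ are $-1$ and $3$. So (\ref{eq:diloc}) is unstable for every $\gamma\ne0$, even without an attack.
\end{enumerate}
\end{example}

\subsection{BT-DILOC algorithm}

For each incident channel $e$, node $i$ stores a bit $b_{ie}$, a vector $z_{ie}$, and a box $B_{ie}=[l_{ie},u_{ie}]$, called its \emph{bracket}. These vectors have the size of $x_{i|e}$. The midpoint and the width of the bracket are
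\[
w_{ie}=(l_{ie}+u_{ie})/2,\qquad g_{ie}=u_{ie}-l_{ie}.
\]

\vspace{1ex}\hrule\vspace{0.5ex}
\noindent\textbf{Algorithm 1} \ BT-DILOC algorithm at node $i$
\vspace{0.5ex}\hrule\vspace{0.5ex}
\begin{enumerate}
\item[1:] Choose any $x_i(0)\in\mathscr X_i$. For each $e\ni i$, set $z_{ie}=l_{ie}=u_{ie}=x_{i|e}(0)$. Set $b_{ie}=1$ if $i$ is the first end of $e$, and $b_{ie}=0$ otherwise.
\item[2:] At instant $t$, send $(b_{ie},z_{ie})$ on each channel $e=\{i,j\}$. A first end \emph{accepts} an arriving packet if $b_{je}=b_{ie}$. A second end accepts it if $b_{je}\ne b_{ie}$. Let $\mathscr A_i(t)$ be the set of channels on which $i$ accepts.
\item[3:] Let $x_i(t+1)$ be the minimizer over $y\in\mathscr X_i$ of
\begin{align}
&\|y-x_i(t)\|^2+\sum_{e\ni i,\ e\notin\mathscr A_i(t)}\dist(y_{|e},B_{ie})^2\nonumber\\
&+\!\!\sum_{e=\{i,j\}\in\mathscr A_i(t)}\!\!\big(\|y_{|e}-z_{je}\|^2+2\|y_{|e}-w_{ie}\|^2\big).\label{eq:upd}
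\end{align}
\item[4:] For $e\in\mathscr A_i(t)$, flip $b_{ie}$ and set $z_{ie}=l_{ie}=u_{ie}=x_{i|e}(t+1)$. For every other $e\ni i$, set
\begin{align*}
l_{ie}&\leftarrow\min\{l_{ie},x_{i|e}(t+1)\},\\
u_{ie}&\leftarrow\max\{u_{ie},x_{i|e}(t+1)\}.
\end{align*}
\item[5:] Repeat from step 2 at instant $t+1$.
\end{enumerate}
\vspace{0.5ex}\hrule\vspace{1.5ex}

\begin{remark}
The bracket $B_{ie}$ is the smallest box containing all values of $x_{i|e}$ since node $i$ last accepted on $e$, or since the start. A node that accepts nothing therefore keeps its state. In the basic layout, a packet holds at most $d+2$ points and one bit. The function (\ref{eq:upd}) is strongly convex and separable. With one barycentric relation, minimizing it amounts to finding the root of a monotone piecewise linear function of one multiplier, once for each of the $d$ coordinates.
\end{remark}

\section{Convergence analysis}

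The analysis rests on an energy whose decrease over a window controls the disagreement on all channels served in that window.

We first describe the tokens. On a channel $e$, call the first end \emph{waiting} if the two bits are equal, and the second end waiting if they differ. Only the waiting end can accept, and after it does, the other end is waiting. Thus acceptances on $e$ alternate between the ends.

The \emph{token} $z_e(t)$ is the vector $z_{je}(t)$ of the end $j$ that is not waiting. If $i$ accepts on $e$ at instant $t$, it receives $z_e(t)$, and $z_e(t+1)=x_{i|e}(t+1)$. If neither end accepts, the token is unchanged. An interval in which each arc of $e$ works at least once contains an acceptance. Hence a window that serves $e$ contains at least two.

Call a pair $(\mathscr F,t_0)$ \emph{admissible} if nothing is accepted on a channel outside $\mathscr F$ at any instant $t\ge t_0$. The pair $(\mathscr E,0)$ is always admissible. On a channel that does not survive, one end eventually stops accepting, and by alternation so does the other. Hence $(\mathscr E_\infty,t_0)$ is admissible for all large $t_0$.

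Fix an admissible pair. For $q\in\mathscr Z(\mathscr F)$ and $e=\{i,j\}\in\mathscr F$, write $q_e=q_{i|e}=q_{j|e}$. Define
\begin{align*}
V_q={}&\|x-q\|^2+\sum_{e\in\mathscr F}\Big(\|z_e-q_e\|^2+2\sum_{i\in e}\|w_{ie}-q_e\|^2\Big)\\
&+\sum_{e\notin\mathscr F}\sum_{i\in e}\dist(q_{i|e},B_{ie})^2 ,
\end{align*}
and put
\[
V(t)=\min_{q\in\mathscr Z(\mathscr F)}V_q(t),\qquad\delta(t)=\dist(x(t),\mathscr Z(\mathscr F)).
\]
The minimum exists because $V_q$ is continuous and coercive in $q$. Clearly $\delta(t)^2\le V(t)$.

\begin{theorem}\label{th:energy}
For an admissible pair $(\mathscr F,t_0)$, the functions $V_q$ and $V$ are nonincreasing for $t\ge t_0$. Let $t_0\le s<t$, and suppose that all channels of $\mathscr S\subseteq\mathscr F$ are served in $[s,t)$. Then
\begin{equation}\label{eq:key}
R_{\mathscr S}(x(t))\le5\big(V(s)-V(t)\big).
\end{equation}
If $\mathscr S=\mathscr F$, then also
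\begin{equation}\label{eq:key2}
V(t)\le7\Delta\,\delta(t)^2+6\big(V(s)-V(t)\big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
We begin with one step. Fix an instant $\tau\ge t_0$, a point $q\in\mathscr Z(\mathscr F)$ and a node $i$. Unprimed quantities refer to time $\tau$, and primed ones to time $\tau+1$.

Let $e\ni i$ with $e\notin\mathscr A_i$. The gradient of $\dist(\cdot,B_{ie})^2$ at $x'_{i|e}$ is $2(u'_{ie}-u_{ie})+2(l'_{ie}-l_{ie})$. In each entry where $u_{ie}$ changes, $u'_{ie}$ equals $x'_{i|e}$, and the same holds for $l_{ie}$. So the inner product of this gradient with $x'_{i|e}-q_{i|e}$ is
\[
\theta_e=2\langle u'_{ie}-u_{ie},u'_{ie}-q_{i|e}\rangle+2\langle l'_{ie}-l_{ie},l'_{ie}-q_{i|e}\rangle .
\]
For $e\in\mathscr A_i$ we have $e\in\mathscr F$ and $z'_e=w'_{ie}=x'_{i|e}$. Since $\mathscr X_i$ is affine and contains $q_i$, the derivative of (\ref{eq:upd}) at $x_i'$ in the direction $x_i'-q_i$ vanishes:
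\begin{align}
0={}&2\langle x'_i-x_i,x'_i-q_i\rangle+\sum_{e\in\mathscr A_i}2\langle z'_e-z_e,z'_e-q_e\rangle\nonumber\\
&+\sum_{e\in\mathscr A_i}4\langle w'_{ie}-w_{ie},w'_{ie}-q_e\rangle+\sum_{e\ni i,\ e\notin\mathscr A_i}\theta_e .\label{eq:opt}
\end{align}

We bound $\theta_e$ from below. If $e\in\mathscr F$, use (\ref{eq:id}) and the identity $\|u-q\|^2+\|l-q\|^2=2\|w-q\|^2+\frac12\|g\|^2$ to get
\begin{align}
\theta_e\ge{}&2\|w'_{ie}-q_e\|^2-2\|w_{ie}-q_e\|^2\nonumber\\
&+\tfrac12\big(\|g'_{ie}\|^2-\|g_{ie}\|^2\big).\label{eq:live}
\end{align}
If $e\notin\mathscr F$, argue entry by entry. For scalars $u'\ge u$ and $l'\le l$, convexity gives
\begin{align*}
(q-u')_+^2-(q-u)_+^2&\le-2(q-u')_+(u'-u)\\
&\le2(u'-q)(u'-u),\\
(l'-q)_+^2-(l-q)_+^2&\le2(l'-q)_+(l'-l)\\
&\le2(l'-q)(l'-l).
\end{align*}
Therefore
\begin{equation}\label{eq:dead}
\theta_e\ge\dist(q_{i|e},B'_{ie})^2-\dist(q_{i|e},B_{ie})^2 .
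\end{equation}

Apply (\ref{eq:id}) to the other terms of (\ref{eq:opt}), insert (\ref{eq:live}) and (\ref{eq:dead}), and sum over $i$. Each token is changed by at most one node. Dropping some nonnegative squares, we obtain
\begin{equation}\label{eq:step}
V_q(\tau)-V_q(\tau+1)\ge\sum\nolimits_{e\in\mathscr F}D_e(\tau),
\end{equation}
where
\[
D_e(\tau)=\|z'_e-z_e\|^2+\tfrac12\!\!\sum_{i\in e:\ e\notin\mathscr A_i(\tau)}\!\!\big(\|g'_{ie}\|^2-\|g_{ie}\|^2\big).
\]
A bracket can only grow between acceptances, so every term of $D_e(\tau)$ is nonnegative. These terms do not depend on $q$. Taking $q$ to be a minimizer at time $\tau$ shows that (\ref{eq:step}) also holds for $V$. This proves monotonicity. With $\bar D_e=\sum_{\tau=s}^{t-1}D_e(\tau)$, it also gives
\begin{equation}\label{eq:sum}
\sum\nolimits_{e\in\mathscr F}\bar D_e\le V(s)-V(t).
\end{equation}

Next let $e=\{i,j\}\in\mathscr S$. Suppose that the last acceptance on $e$ in $[s,t)$ is made by $i$ at instant $\tau_1$. The preceding one is made by $j$ at an instant $\tau_2\in[s,\tau_1)$. We have $g_{ie}(\tau_1+1)=0$ and $g_{je}(\tau_2+1)=0$, and neither bracket is reset again up to time $t$. Put $\zeta=z_e(\tau_1+1)-z_e(\tau_1)$. Telescoping gives
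\begin{equation}\label{eq:tel}
\tfrac12\|g_{ie}(t)\|^2+\tfrac12\|g_{je}(t)\|^2+\|\zeta\|^2\le\bar D_e .
\end{equation}
The box $B_{ie}(t)$ contains $x_{i|e}(t)$ and $z_e(\tau_1+1)=z_e(t)$. The box $B_{je}(t)$ contains $x_{j|e}(t)$ and $z_e(\tau_2+1)=z_e(\tau_1)$. Hence
\[
\|x_{i|e}(t)-x_{j|e}(t)\|\le\|g_{ie}(t)\|+\|g_{je}(t)\|+\|\zeta\|.
\]
By Cauchy--Schwarz and (\ref{eq:tel}), the square of the right side is at most $(2+2+1)\bar D_e$. Summing over $\mathscr S$ and using (\ref{eq:sum}) proves (\ref{eq:key}).

Finally, let $\mathscr S=\mathscr F$, and let $q$ be the point of $\mathscr Z(\mathscr F)$ nearest to $x(t)$. At time $t$, each end $i$ of a channel $e\in\mathscr F$ satisfies
\[
2\|w_{ie}-q_e\|^2\le4\|x_{i|e}-q_e\|^2+\|g_{ie}\|^2 .
\]
The end $i$ that accepted last also satisfies
\[
\|z_e-q_e\|^2\le2\|x_{i|e}-q_e\|^2+2\|g_{ie}\|^2 .
\]
For $e\notin\mathscr F$ we have $\dist(q_{i|e},B_{ie})\le\|x_{i|e}-q_{i|e}\|$, because $x_{i|e}\in B_{ie}$. By (\ref{eq:Delta}),
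\[
V(t)\le(1+6\Delta)\delta(t)^2+3\sum\nolimits_{e\in\mathscr F}\sum\nolimits_{i\in e}\|g_{ie}(t)\|^2 .
\]
Now (\ref{eq:tel}) and (\ref{eq:sum}) give (\ref{eq:key2}).
\end{IEEEproof}

\begin{remark}
A projection method usually controls only the sum of its squared steps. Many small steps can add up to a large drift, so the length of the window enters the usual estimates. A bracket turns the whole drift into a loss of energy, which is why the constant in (\ref{eq:key}) is absolute. The bracket of a lost channel causes no bias, since its energy vanishes once $x=q$.
\end{remark}

We can now prove the main theorem. Write $\varepsilon_0=\|x(0)-x^*\|$.

\begin{theorem}\label{th:main}
Run BT-DILOC with exact local data under an arbitrary DoS attack.
\begin{enumerate}
\item[(a)] For all $t$, $\|x(t)-x^*\|^2\le4\Delta\varepsilon_0^2$, and $x(t)$ converges to a point of $\mathscr Z(\mathscr E_\infty)$. In particular, $\tilde p_i(t)\to p_i$ for every sensor $i$ determined by $\mathscr E_\infty$.
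\item[(b)] Let $(\mathscr F,t_0)$ be admissible, and let $t_0<t_1<\cdots$ be arbitrary. Suppose that the set $\mathscr S_k$ of channels of $\mathscr F$ served in $[t_k,t_{k+1})$ has margin $\lambda_k$ relative to $\mathscr F$. Then
\begin{equation}\label{eq:b}
\sum\nolimits_{k\ge0}\lambda_k\,\delta(t_{k+1})^2\le20\Delta\varepsilon_0^2 .
\end{equation}
\item[(c)] Suppose in addition that $\lambda_k\ge\lambda>0$ for all $k$, and that every channel of $\mathscr F$ is served in the union of any $L$ consecutive windows. Put $T=L-1+\lceil35\Delta/\lambda\rceil$. Then
\begin{equation}\label{eq:c}
\delta(t)^2\le4\Delta\,(7/8)^{\lfloor k/T\rfloor}\varepsilon_0^2\quad\text{for all }t\ge t_k .
\end{equation}
\end{enumerate}
In (b) and (c), $\|\tilde p_i(t)-p_i\|\le\delta(t)$ for every sensor $i$ determined by $\mathscr F$.
\end{theorem}

\begin{IEEEproof}
Let $U$ denote the energy $V_{x^*}$ of the pair $(\mathscr E,0)$. The initialization and (\ref{eq:Delta}) give $U(0)\le(1+3\Delta)\varepsilon_0^2\le4\Delta\varepsilon_0^2$. By Theorem \ref{th:energy}, $U$ is nonincreasing, which proves the bound in (a). Since $w_{ie}\in B_{ie}$, the energy $V_{x^*}$ of any other pair is at most $U$. Thus every admissible pair satisfies
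\begin{equation}\label{eq:V0}
V(t_0)\le4\Delta\varepsilon_0^2 .
\end{equation}

The definition of the margin and (\ref{eq:key}) give
\begin{equation}\label{eq:win}
\lambda_k\,\delta(t_{k+1})^2\le5\big(V(t_k)-V(t_{k+1})\big).
\end{equation}
Summing over $k$ and using (\ref{eq:V0}) proves (b).

For (c), fix $k$ and put $W=V(t_k)-V(t_{k+T})$. There are $N=\lceil35\Delta/\lambda\rceil$ integers $h$ with $L\le h\le T$. By (\ref{eq:win}), one of them satisfies
\[
\delta(t_{k+h})^2\le\frac{5W}{N\lambda}\le\frac{W}{7\Delta}.
\]
Every channel of $\mathscr F$ is served in $[t_k,t_{k+h})$. So (\ref{eq:key2}) gives
\[
V(t_{k+T})\le V(t_{k+h})\le W+6W ,
\]
that is, $V(t_{k+T})\le\frac78V(t_k)$. Iterating, and using (\ref{eq:V0}) and the monotonicity of $V$, we obtain (\ref{eq:c}).

To finish (a), take an admissible pair $(\mathscr E_\infty,t_0)$. By the definition of survival, the windows can be chosen so that each serves all of $\mathscr E_\infty$. This set has a positive margin relative to itself. The proof of (c), with $L=1$, shows that $V(t)\to0$. For $s\ge t_0$, let $q$ attain $V(s)$. Then $\|x(t)-q\|^2\le V_q(t)\le V(s)$ for all $t\ge s$. Hence $x(t)$ is a Cauchy sequence, and its limit lies in $\mathscr Z(\mathscr E_\infty)$.

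The last assertion holds because $q_{i,i}=p_i$ at the point $q\in\mathscr Z(\mathscr F)$ nearest to $x(t)$.
\end{IEEEproof}

\begin{corollary}\label{co:diloc}
Suppose that $I-H$ is nonsingular, as it is under \textbf{A1}--\textbf{A3}. Then BT-DILOC localizes all sensors in each of the following cases.
\begin{enumerate}
\item[(i)] The basic layout is used and all its channels survive.
\item[(ii)] The clique layout is used and, for each sensor $i$, the surviving channels within $\mathscr K_i$ connect $\mathscr K_i$. For $d=2$, this holds if at most two channels of each $\mathscr K_i$ are lost.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Let $q\in\mathscr Z(\mathscr E_\infty)$ and $r\in\mathscr N_i$. In both cases, a path of surviving channels joins $i$ to $r$, and the slot of $r$ is matched along it. Hence $q_{i,r}=q_{r,r}$. The vector $y$ of the values $q_{i,i}$ of the sensors therefore solves $y=Fp_a+Hy$, so $y=p_s$. Theorem \ref{th:main}(a) applies. The last claim holds because the complete graph on four nodes is $3$-edge-connected.
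\end{IEEEproof}

When the windows are known, the condition involving $L$ is not needed.

\begin{corollary}\label{co:restart}
Suppose that $\mathscr Z(\mathscr E)=\{x^*\}$, that $t_0=0$, and that the channels served in each window have margin $\lambda>0$ relative to $\mathscr E$. Suppose that the nodes know $N=\lceil80\Delta/\lambda\rceil$ and the times $t_k$. After every $N$ windows, let each node restart Algorithm 1 from the average of its states at the ends of these windows. Then the error $\|x-x^*\|$ is at least halved from each start to the next.
\end{corollary}

\begin{IEEEproof}
The average $\bar x$ lies in $\mathscr X$. By convexity and (\ref{eq:b}) for the pair $(\mathscr E,0)$, we have $\|\bar x-x^*\|^2\le20\Delta\varepsilon_0^2/(N\lambda)\le\varepsilon_0^2/4$.
\end{IEEEproof}

We turn to the converse results. Call an algorithm \emph{local} if the behavior of node $i$ depends only on the clock, $\mathscr X_i$, its initial state, its list of channels with their matched slots and end designations, and the packets received. Slots and channels are known by local labels only, and the size of the network is unknown. Memory, computation and packet length are unrestricted. DILOC, AS-DILOC and BT-DILOC are local.

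\begin{theorem}\label{th:nec}
Suppose that all channels outside $\mathscr S$ are jammed in both directions at all times, and that $\mathscr S$ does not determine sensor $i$. Then there is a second network with exact data, and an attack on it, in which $i$ has a different location but every local algorithm produces the same estimates $\tilde p_i(t)$.
\end{theorem}

\begin{IEEEproof}
Choose $q\in\mathscr Z(\mathscr S)$ with $q_{i,i}\ne p_i$. On the pairs $(j,r)$ with $r\in\mathscr C_j$, consider the equivalence relation generated by $(j,r)\sim(k,r)$ for $e=\{j,k\}\in\mathscr S$ and $r\in\mathscr C_e$. The value $q_{j,r}$ is constant on each class. Create one node for each class, located at that value.

The class of $(j,j)$ takes the role of node $j$. It has the same initial state and the same data $\mathscr X_j$, and its slots refer to the classes of $(j,r)$, $r\in\mathscr C_j$. These classes are distinct, because equivalent pairs have the same second entry. The data are exact, because $q_j\in\mathscr X_j$. The other classes are nodes without data or channels.

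Keep the channels of $\mathscr S$ and the attack on them. Replace each channel $e=\{j,k\}\notin\mathscr S$ by two channels that are jammed forever, one at $j$ and one at $k$. Each leads to a new node without data, which has the slots needed to match those of $e$.

Every original node has the same local inputs in both networks. By induction on $t$, it sends and receives the same packets. So $i$ produces the same estimates, although it is now located at $q_{i,i}$.
\end{IEEEproof}

Now consider any attack in which each lost channel is eventually jammed in both directions. Theorem \ref{th:nec} applies with $\mathscr S=\mathscr E_\infty$ to a run that starts late enough, and Theorem \ref{th:main} applies to every run. Thus \emph{a local algorithm can guarantee the localization of sensor $i$ from every starting time if and only if $\mathscr E_\infty$ determines $i$}.

The next bound holds for all distributed algorithms, even those that know the graph and the attack in advance.

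\begin{theorem}\label{th:low}
Let $K\ge4$ be a square and let $J\ge1$. There are a network with $d=2$, degree at most $11$ and at most four slots per node, and an attack with windows $[2k,2k+2)$, having the following properties.
\begin{enumerate}
\item[(i)] $\mathscr Z(\mathscr E)=\{x^*\}$, and the channels served in each window have margin $1/(2000K)$ relative to $\mathscr E$.
\item[(ii)] Each channel is served in one of any $K$ consecutive windows.
\item[(iii)] For every algorithm and every $t\le2JK$, there are a translate of the network and an initial state with $\varepsilon_0>0$ for which
\[
\sum\nolimits_i\|\tilde p_i(t)-p_i\|^2\ge2^{-J}\varepsilon_0^2/20 .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take a complete binary tree with leaves at level $0$ and root at level $J$. Replace each tree vertex $P$ by nodes $(P,1),\ldots,(P,K)$. At level $0$ these are anchors. At higher levels they are \emph{core} sensors, joined by a copy of $\mathscr G_K$. For each child $P'$ of $P$ and each index $u$, add a path of three channels from $(P',u)$ to $(P,u)$ through two new \emph{relay} sensors. The degrees are at most $11$, and there are $5K(2^J-1)$ sensors.

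Let $1,2,3$ be three non-collinear anchors, and place all sensors inside their triangle. Put $\mathscr C_i=\{1,2,3,i\}$ and $\mathscr C_e=\{1,2,3\}$. Each sensor knows its barycentric coordinates relative to $1,2,3$. Each anchor knows the values of all its slots.

Label the first $JK$ windows by the pairs $(h,v)$, with $1\le h\le J$ and $1\le v\le K$, in lexicographic order. In window $(h,v)$, the attacker acts only on the paths from level $h-1$ to level $h$. It jams the last channel of each path of index $u<v$, and the first channel of each path of index $u>v$, in both directions. Later windows are free of attack. Each channel is jammed in at most $K-1$ windows, which proves (ii).

For (i), fix a window and let $x\in\mathscr X$. Let $v$ be the index of the window, with $v=1$ for the later windows. Let $f(i)$ be one fixed coordinate of $x_{i,r}-p_r$, for a fixed $r\in\{1,2,3\}$. Then $f$ vanishes on the anchors. Let $Q$ be the sum of the squared increments of $f$ over the unjammed channels.

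All paths of index $v$ are unjammed. Put $\phi_h^2=\sum_Pf(P,v)^2$, where $P$ runs over level $h$. Let $Q_h$ be the part of $Q$ on the paths of index $v$ that enter level $h$. The value $f(P,v)$ is the mean of the values at the two children, plus half the sum of six increments. Therefore
\[
\phi_h\le\phi_{h-1}/\sqrt2+\sqrt{3Q_h/2},\qquad\phi_0=0 .
\]
Taking Euclidean norms over $h$ gives
\[
\sum\nolimits_h\phi_h^2\le\tfrac32(1-2^{-1/2})^{-2}Q\le18Q .
\]
By (\ref{eq:exp}), $f(P,u)^2\le2f(P,v)^2+36Q_P$, where $Q_P$ is the part of $Q$ inside the copy of $\mathscr G_K$ at $P$. So the core sensors contribute at most $72KQ$ to $\sum_if(i)^2$.

Both relays of a path are joined to one of its ends by at most two unjammed channels. Their contribution is at most four times the value of $f^2$ at that end, plus eight times the part of $Q$ on the path. Each core sensor is an end of at most three paths. Thus
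\[
\sum\nolimits_if(i)^2\le13\cdot72KQ+8Q\le1000KQ .
\]
The error in a sensor's own slot is a convex combination of the errors in its other three slots. Summing over $r$ and over the coordinates, we get $\|x-x^*\|^2\le2000K\,R_{\mathscr S}(x)$, where $\mathscr S$ is the set of unjammed channels. These channels are served, and (i) follows.

For (iii), call a node \emph{uninformed} as long as no chain of delivered packets from an anchor has reached it. We claim that the following nodes are uninformed at the start of window $(h,v)$:
\begin{itemize}
\item the core sensors at levels at least $h$;
\item the relays on paths entering levels above $h$;
\item the relays on paths of index at least $v$ entering level $h$.
\end{itemize}
This is true for the first window. During window $(h,v)$, the only unjammed channels that leave this set are the first channels of the paths of index $v$ entering level $h$. In two instants, information can reach only the two relays of each such path. The claim follows by induction. The same argument in the last of these windows shows that the $K$ core sensors of the root are uninformed up to time $2JK$.

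Translate the whole network by $\xi$ or by $-\xi$, where $\xi\ne0$. The data of the sensors do not change. In both cases, start each sensor from its untranslated true state. Then $0<\varepsilon_0^2\le20K2^J\|\xi\|^2$. At time $t$, the root sensors have the same estimates in both cases, while their true locations differ by $2\xi$. In one of the cases, their total squared error is at least $K\|\xi\|^2$. This proves (iii).
\end{IEEEproof}

Put $\lambda=1/(2000K)$. Given a small $\epsilon$, choose the largest $J$ with $2^{-J}/20>\epsilon^2$. Theorem \ref{th:low} shows that every algorithm needs $\Omega(\lambda^{-1}\log(1/\epsilon))$ windows in the worst case to reach relative error $\epsilon$. Theorem \ref{th:main}(c) attains this order whenever $\Delta=O(1)$ and $L=O(1/\lambda)$, and the network and attack just constructed satisfy both conditions. Corollary \ref{co:restart} attains it for bounded $\Delta$ with no condition on $L$.

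\begin{example}
Return to Example \ref{ex:1}. Under attack (\textbf I), every four consecutive instants serve all channels. So BT-DILOC converges geometrically, although no sensor ever receives its three packets together. Under attack (\textbf{II}), the set $\mathscr K_4=\{2,4,5,7\}$ stays connected, and Corollary \ref{co:diloc}(ii) gives exact localization. In case (\textbf{III}), $I-H$ is nonsingular. By Corollary \ref{co:diloc}(i), both sensors are localized under every attack in which all channels survive.
\end{example}

\begin{remark}
The contraction factor proved in \cite{Shi} has the form $1-\sigma^{\hat\delta}$, where $\sigma<1$ and $\hat\delta$ bounds the length of a block of attack periods. For the attacks considered there, (\ref{eq:c}) holds with $L=1$ and windows of two periods, and the lengths of the periods do not appear.

The results have the following limits. First, a channel that survives in only one direction is treated as lost, whereas the theory of \cite{Chazan,Bertsekas} can use it when the weights are nonnegative. Second, Theorem \ref{th:nec} does not cover algorithms with global identifiers or with extra nonlinear data, such as the raw distances. Third, the optimality is a worst-case statement for served sets that change. If every window serves all channels, a synchronized accelerated solver can be faster, and we do not claim to outpace DILOC where it converges.
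\end{remark}

\section{Conclusion}

This paper has given an algorithm with neighborhood-size memory that localizes, from exact barycentric data and under any DoS attack, every sensor determined by the surviving two-way channels. It needs no convex hull assumption, no attack-free instants and no bound on outages. The condition is necessary for local algorithms when lost channels are jammed in both directions. On bounded-degree networks, the rate has the optimal worst-case order if every channel is served once in every $O(1/\lambda)$ windows, or, with restarts, if the windows and the margin are known. It remains open whether this rate can be reached with neither assumption, and how the method behaves with noisy measurements.

\end{document}
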